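# Sharper Bounds on the Preconditioning Effect of Adam

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das, Agarwal, Sanghavi and Dhillon (2024) bounded the iteration complexity of Adam without momentum on a $d$-dimensional quadratic with condition number $\kappa$. They treated diagonal, diagonally dominant and general Hessians. We improve all three bounds, for the same update rule and under the same or weaker assumptions. For a diagonal Hessian, three iterations reach any accuracy. For a diagonally dominant Hessian, their factor $\min(d\sqrt{d\kappa},\kappa)$ becomes a constant. For a general Hessian whose Jacobi-preconditioned condition number is $\overline\kappa$, the factor becomes $\min(d\overline\kappa,\kappa)$ with constant hyper-parameters, and $\sqrt{\min(d\overline\kappa,\kappa)}$ when the correction term in the denominator is scheduled. We then remove their assumption on the initialization. With a short memory and a decaying step-size, Adam needs $\mathcal O(\sqrt{d\kappa\kappa^*}\log(1/\varepsilon))$ iterations from every starting point, where $\kappa^*$ is the condition number after the best diagonal rescaling. We prove a matching lower bound for the memoryless update with non-increasing step-sizes.

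## 1 Introduction

Adam (Kingma and Ba, 2015) divides each gradient coordinate by a running estimate of its size. If this acts as a preconditioner, Adam should be faster than gradient descent (GD) on badly scaled problems. Das et al. (2024) made this quantitative for

$$f(\mathbf x)=\tfrac12(\mathbf x-\mathbf x_*)^\top \mathbf Q(\mathbf x-\mathbf x_*),\tag{1}$$

where $\mathbf Q\in\mathbb R^{d\times d}$ is symmetric positive-definite with diagonal part $\mathbf D$. Let $\kappa$, $\kappa_{\rm diag}$ and $\overline\kappa$ be the condition numbers of $\mathbf Q$, $\mathbf D$ and $\mathbf D^{-1/2}\mathbf Q\mathbf D^{-1/2}$. Up to logarithms, their main theorem bounds the number of iterations by

$$\min\Big(d\overline\kappa\sqrt{d\overline\kappa\kappa_{\rm diag}},\ \overline\kappa\kappa_{\rm diag}\Big).$$

This is polynomial in $\kappa_{\rm diag}$, the very quantity that a diagonal preconditioner should remove. It also requires a random initialization whose distribution is adapted to $\mathbf Q$. We therefore ask:

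> *How much of the dependence on scaling, dimension and initialization is necessary?*

Our **main results** are as follows. The first three use exactly the constant-step update of Das et al.

**1.** For *diagonal* $\mathbf Q$, three iterations suffice for any accuracy (Theorem 1). In particular, the $\Omega(d)$ lower bound of Das et al. does not extend to large step-sizes.

**2.** For *diagonally dominant* $\mathbf Q$, the complexity depends on $d$ and $\kappa$ only through a logarithm (Theorem 2). This removes the polynomial gap between the diagonal and diagonally dominant cases, which Das et al. left open.

**3.** For *general* $\mathbf Q$, under their initialization assumption, we obtain the factor $\sqrt{\min(d\overline\kappa,\kappa)}$ (Theorem 3). With constant hyper-parameters we obtain $\min(d\overline\kappa,\kappa)$, which is optimal as an asymptotic rate (Proposition 1). We also treat uniform initialization (Theorem 4).

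**4.** For *general* $\mathbf Q$ and *every* initialization, a geometrically decaying step-size gives the factor $\sqrt{d\kappa\kappa^*}$ (Theorem 5). Here $\kappa^*\le\min(\kappa,\overline\kappa)$ is the optimal diagonally preconditioned condition number. For the memoryless update with non-increasing step-sizes, this is tight in $d$, $\kappa$, $\kappa^*$ and the accuracy simultaneously (Theorem 6).

**5.** The diagonally dominant result extends to non-quadratic functions (Theorem 7).

**Overview of proof techniques.** For Theorems 1 and 2, a large first step writes the diagonal of $\mathbf Q$ into Adam's second moment. For Theorems 3 and 4, the initial gradient is already a good preconditioner, and we keep Adam close to it. For Theorem 5, we let the stiff coordinates oscillate and use a two-step energy in which their oscillation cancels.

| Hessian | Initialization | Das et al. (2024) | This paper |
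|---|---|---|---|
| Diagonal | uniform | $\min(d,\kappa)$ | three iterations in total |
| Diagonally dominant | Assumption 1 | $\min(d\sqrt{d\kappa},\kappa)$ | $1$ |
| General | Assumption 1 | $\min(d\overline\kappa\sqrt{d\overline\kappa\kappa_{\rm diag}},\overline\kappa\kappa_{\rm diag})$ | $\sqrt{\min(d\overline\kappa,\kappa)}$ |
| General | arbitrary | not treated | $\sqrt{d\kappa\kappa^*}$ (decaying step-size) |

*Table 1: Factors multiplying the logarithmic terms in the iteration complexity, up to constants. The earlier bounds carry an additional factor $\log\log(1/\varepsilon)$. Our first two results hold from almost every starting point.*

## 2 Related Work

The closest work is Das et al. (2024), from which we take the update rule and its coordinate-dependent correction term. We know of no later improvement of their general bound. Dereich et al. (2025) determine local rates for RMSProp and Adam in terms of the unscaled condition number. Dimitrieski et al. (2026) prove global convergence of RMSProp below a step-size threshold. Above that threshold, Loh et al. (2026) find trapping regions and periodic orbits on quadratics. The constant-step bounds of Vaswani et al. (2026) cover non-uniformly smooth functions, and are polynomial in $1/\varepsilon$ on quadratics.

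Zhuang et al. (2022) observed that invariance under rescaling of gradient coordinates helps on separable problems. Related benefits of sign-based methods on diagonal quadratics appear in Kunstner and Bach (2025) and Anikin et al. (2026). For general Hessians, the standard linear rate of sign descent is governed by the condition number $\kappa_\infty$ in the maximum norm (Karimi et al., 2016; Balles et al., 2020). Theorem 5 replaces it by $\sqrt{\kappa^*\kappa_\infty}$. Ma et al. (2026) prove a condition-number-dependent lower bound for sign descent. Theorem 6 is a result of the same kind that separates the roles of $d$, $\kappa$ and $\kappa^*$. Algorithms that explicitly search for a diagonal preconditioner can compete with $\kappa^*$ directly (Kunstner et al., 2023), but our subject is Adam itself.

We borrow four older ideas. Chebyshev step-sizes go back to Young (1953). Geometric step-sizes are classical for subgradient methods (Goffin, 1977). Dauphin et al. (2015) estimate row norms of the Hessian from products with random vectors. Our two-step energy is modeled on the energy of synchronous threshold networks (Goles-Chacc et al., 1985).

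## 3 Preliminaries

Let $\mathbf g_k=\nabla f(\mathbf x_k)$. Throughout, "Adam" means the following update without momentum, that is, a version of RMSProp:

$$x_{k+1}^{(i)}=x_k^{(i)}-\frac{\alpha_k\,g_k^{(i)}}{\sqrt{v_k^{(i)}+r_i^2\delta_k^2}},\qquad v_k^{(i)}=\sum_{l=0}^k\beta_2^{k-l}\big(g_l^{(i)}\big)^2,\qquad r_i=\max\big(|g_0^{(i)}|,\phi\big).\tag{2}$$

Here $\beta_2\in[0,1)$, the numbers $\alpha_k,\delta_k,\phi$ are non-negative, and $0/0=0$. The setting of Das et al. is the *constant-step* case $\alpha_k=\alpha$, in which $\delta_k$ may vary with $k$. Taking $\beta_2=\delta_k=0$ gives sign descent. As in their work, gradients and arithmetic are exact, and the hyper-parameters are fixed in advance from scalar problem parameters and the target accuracy. We assume that $\varepsilon$ is small enough that all logarithms involving it are at least $1$.

### 3.1 Notation

We write $\mathbf z_k=\mathbf x_k-\mathbf x_*$ and $\|\mathbf z\|_{\mathbf A}=\sqrt{\mathbf z^\top\mathbf A\mathbf z}$, so that $2f(\mathbf x_k)=\|\mathbf z_k\|_{\mathbf Q}^2=\|\mathbf g_k\|_{\mathbf Q^{-1}}^2$. Signs, absolute values, square roots and inequalities of vectors are coordinate-wise. The letters $\Delta$ and $F$ denote positive upper bounds on $\|\mathbf z_0\|_\infty$ and $\|\mathbf z_0\|_{\mathbf Q}$. We call $\mathbf x_0$ *generic* if no coordinate of $\mathbf g_0$ vanishes.

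### 3.2 Important Definitions

We normalize $\lambda_{\min}(\mathbf Q)=1$ and $\lambda_{\max}(\mathbf Q)=\kappa$. Put $q_i=Q[i,i]\ge1$ and $\mathbf T=\mathbf D^{-1}\mathbf Q$.

- Let $\mu_1\le\mu_2$ be the extreme eigenvalues of $\mathbf D^{-1/2}\mathbf Q\mathbf D^{-1/2}$. Then $\overline\kappa=\mu_2/\mu_1$ and $\kappa\le\overline\kappa\kappa_{\rm diag}$.
- Let $\rho_1^2\le\rho_2^2$ be the extreme eigenvalues of $\mathbf D^{-1}\mathbf Q\mathbf D^{-1}$, and let $\widehat\kappa=\rho_2/\rho_1$. This matrix has diagonal entries $1/q_i$, so $\widehat\kappa\ge\sqrt{\kappa_{\rm diag}}$.
- Let $\kappa^*$ be the least number for which some diagonal $\mathbf H$ satisfies $\mathbf Q\preceq\mathbf H\preceq\kappa^*\mathbf Q$. Then $\kappa^*\le\min(\kappa,\overline\kappa)$. Since $\mathbf D\preceq\mathbf H$, we also have $\mathbf D\preceq\kappa^*\mathbf Q$.
- Let $L$ and $\mu$ be the maximum and minimum of $\mathbf u^\top\mathbf Q\mathbf u$ over $\|\mathbf u\|_\infty=1$. Then $\kappa_\infty:=L/\mu\le d\kappa$.
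- For $\nu\in[0,1)$, $\mathbf Q$ is *$\nu$-diagonally-dominant* if $\sum_{j\ne i}|Q[i,j]|\le\nu q_i$ for every $i$.

## 4 Main Results for Quadratic Functions

GD with its usual constant step-size needs $\mathcal O(\kappa\log(F/\varepsilon))$ iterations to reach $f\le\varepsilon^2/2$. We begin the comparison with Hessians that are diagonal or nearly so.

**Theorem 1 (Adam: Nearly Diagonal $\mathbf Q$).** *Let $\mathbf Q$ be $\nu$-diagonally-dominant and let $\mathbf x_0$ be generic. Use a constant step-size $\alpha$ and $\delta_k=0$. Suppose that $\omega:=\nu+2\Delta/\alpha\le1/10$ and $\beta_2^K\ge1-\omega$. Then*

$$\|\mathbf z_k\|_\infty\le1.05\,\alpha\,(3\omega)^{k-1}\qquad(1\le k\le K).$$

*In particular, for diagonal $\mathbf Q$, the choices $\alpha=\max(20\Delta,\,38\sqrt{d\kappa}\,\Delta^2/\varepsilon)$ and $\beta_2=1-2\Delta/(3\alpha)$ give $f(\mathbf x_3)\le\varepsilon^2/2$.*

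The proof is in Appendix A.

**Remark 1.** Theorem 5 of Das et al. states that, for diagonal $\mathbf Q$ and $\delta_k=0$, reaching accuracy $\min_j|z_0^{(j)}|$ takes $\Omega(d)$ iterations with constant probability. Their proof sets $\alpha=\min_j|z_0^{(j)}|$, and a restriction on $\alpha$ is essential. For their initialization, which is uniform on $[-2B,2B]^d$, we have $\min_j|z_0^{(j)}|\ge B/d^2$ with probability at least $1-1/(2d)$. Theorem 1 reaches that accuracy in three iterations.

Scheduling $\delta_k$ lets us handle every $\nu<1$.

**Theorem 2 (Adam: Diagonally Dominant $\mathbf Q$).** *Let $\mathbf Q$ be $\nu$-diagonally-dominant. There are a constant step-size $\alpha$ and parameters $\beta_2\in(0,1)$, $\delta_k$, $\phi$ such that, from every generic $\mathbf x_0$ with $\|\mathbf z_0\|_\infty\le\Delta$, we have $f(\mathbf x_K)\le\varepsilon^2/2$ with*

$$K=\mathcal O\bigg(\frac1{(1-\nu)^2}\log\frac{\sqrt{d\kappa}\,\Delta}{(1-\nu)\varepsilon}\bigg).$$

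Appendix B gives the parameters and the proof. For general $\mathbf Q$, we first adopt the assumption of Das et al.

**Assumption 1 (Random Initialization; Das et al., 2024).** *We have $\|\mathbf T\mathbf x_*\|_\infty\le B$ and $\|\mathbf T\mathbf x_0\|_\infty\le2B$. There are $\theta\in(0,1]$ and $\zeta\ge1$ such that, for $t\in[0,1]$ with $\zeta t^\theta<d$,*

$$\mathbb P\Big(\min_i|(\mathbf T\mathbf z_0)^{(i)}|>\frac{2tB}d\Big)\ge\exp\Big(-\frac{\zeta t^\theta}{1-\zeta t^\theta/d}\Big).$$

Taking $t=0$ shows that such an $\mathbf x_0$ is generic almost surely. For $p\in[1/e,1)$, the right side equals $p$ at

$$t=\widetilde p:=\bigg(\frac{\log(1/p)}{\zeta\,(1+\log(1/p)/d)}\bigg)^{1/\theta}\le1.$$

**Theorem 3 (Adam: General $\mathbf Q$).** *Suppose Assumption 1 holds. Fix $p\in[1/e,1)$ and any $\beta_2\in[0,1)$. Put*

$$F=\frac{3\sqrt d\,B}{\rho_1},\qquad \chi=\min\Big(\frac{3d\overline\kappa}{2\widetilde p},\ \kappa\Big).$$

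*(a) There are constants $\alpha,\delta,\phi$ such that Adam with $\alpha_k=\alpha$ and $\delta_k=\delta$ satisfies, with probability at least $p$,*

$$f(\mathbf x_k)\le\Big(1-\frac1{2\chi}\Big)^kf(\mathbf x_0)\quad\text{for all }k\ge0.$$

*(b) There are constants $\alpha,\phi$ and a sequence $\delta_k$ such that, with probability at least $p$, we have $f(\mathbf x_K)\le\varepsilon^2/2$ with*

$$K=\Big\lceil\tfrac12\sqrt\chi\,\log\frac{4F}\varepsilon\Big\rceil.$$

Appendix C gives the parameters and the proof.

**Remark 2.** Under the same assumption, and with the same freedom to choose $\alpha,\beta_2,\delta_k,\phi$, Theorem 3 of Das et al. gives

$$K=\mathcal O\Big(\kappa_{\rm Adam}\log\frac F\varepsilon\,\log\log\frac F\varepsilon\Big),\qquad\kappa_{\rm Adam}=\min\Big(\frac{d^{3/2}\overline\kappa\widehat\kappa}{\widetilde p},\ \overline\kappa\kappa_{\rm diag}\Big).\tag{3}$$

We always have $\chi\le\frac32\kappa_{\rm Adam}$, and the first term of $\chi$ saves a factor of order $\sqrt d\,\widehat\kappa\ge\sqrt{d\kappa_{\rm diag}}$. Part (a) also converges to the minimizer, so it needs no early stopping. The further square root in part (b) is Chebyshev acceleration, implemented through $\delta_k$ with a very large $\alpha$. Its natural counterpart for GD is $\sqrt\kappa$.

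Part (a) cannot be improved as an asymptotic rate for constant hyper-parameters.

**Proposition 1.** *For every $d\ge3$ and $1\le\overline\kappa\le\kappa$, there are a Hessian with these condition numbers and an initialization satisfying Assumption 1 with the following property. For all constants $\alpha>0$, $\beta_2\in(0,1)$ and $\delta,\phi\ge0$, almost surely,*

$$\limsup_{k\to\infty}f(\mathbf x_k)^{1/k}\ge1-\frac{24}{\min(d\overline\kappa,\kappa)}.$$

The proof is in Appendix D.

**The role of the initialization.** The proof of Theorem 3 shows that Assumption 1 is strong: it makes $|\mathbf g_0|$ proportional to the diagonal of $\mathbf Q$ within a factor $\mathcal O(d)$. Das et al. (Appendix B) raise the problem of analyzing a uniform initialization instead. We do this for a cube of half-width at least $\|\mathbf x_*\|_2$.

**Theorem 4 (Adam: Uniform Initialization).** *Let $\mathbf x_0$ be uniform on $[-B,B]^d$, where $B\ge\|\mathbf x_*\|_2$. For each fixed $p\in(0,1)$, both conclusions of Theorem 3 hold with $F=2B\sqrt{d\kappa}$ and*

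$$\chi=\min\Big(\mathcal O\big(d\log^{3/2}(2d)\sqrt{\kappa\kappa^*}\big),\ \kappa\Big).$$

This is also proved in Appendix C. If we schedule the step-size instead of the correction term, no assumption on the initialization is needed.

**Theorem 5 (Adam: General $\mathbf Q$, Arbitrary Initialization).** *Let $\delta_k=0$ and $\beta_2\in[0,1/16]$. Choose*

$$N\ge\max\big(\sqrt{\kappa^*\kappa_\infty},\ \sqrt{\beta_2}\,\kappa_\infty\big),\qquad\gamma=1-\frac1{100N},\qquad\alpha_k=\frac{F\gamma^k}{10N\sqrt\mu}.$$

*Then every $\mathbf x_0$ with $\|\mathbf z_0\|_{\mathbf Q}\le F$ satisfies*

$$\sqrt{2f(\mathbf x_k)}\le1.1\,F\gamma^k\quad\text{for all }k\ge0.$$

*In particular, if also $\beta_2\le\kappa^*/\kappa_\infty$, then taking $N=\sqrt{\kappa^*\kappa_\infty}$ gives $f(\mathbf x_k)\le\varepsilon^2/2$ for all*

$$k\ge100\sqrt{\kappa^*\kappa_\infty}\,\log\frac{1.1F}\varepsilon,\qquad\text{where }\sqrt{\kappa^*\kappa_\infty}\le\sqrt{d\kappa\kappa^*}.$$

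A longer memory can be accommodated by inserting steps of size zero.

**Corollary 1.** *For every $\beta_2\in[0,1)$ and $\delta_k=0$, some predetermined step-size sequence reaches $f\le\varepsilon^2/2$ from every such $\mathbf x_0$ in*

$$\mathcal O\Big(\frac{\log(2\kappa_\infty)}{1-\beta_2}\sqrt{\kappa^*\kappa_\infty}\,\log\frac F\varepsilon\Big)$$

*iterations.*

We outline the argument in Section 4.1 and prove both statements in Appendix E.

**Remark 3.** Since $\sqrt{d\kappa\kappa^*}\le\sqrt d\,\overline\kappa\widehat\kappa$, Theorem 5 improves the first term of (3) by a factor of at least $d$, without Assumption 1. Its bound is better than that of GD when $d\ll\kappa/\kappa^*$. For $\overline\kappa=\mathcal O(1)$, this condition is $d\ll\kappa$, whereas (3) requires $d\ll\kappa^{1/3}$.

**Remark 4.** Up to a constant, $\sqrt{\kappa^*\kappa_\infty}$ never exceeds the classical factor $\kappa_\infty$ for sign descent. Indeed, the dual form of Nesterov's (1998) $\pi/2$ theorem provides a diagonal $\mathbf H\succeq\mathbf Q$ with $\operatorname{tr}\mathbf H\le\frac\pi2L$. Then $\mathbf u^\top\mathbf H\mathbf u\le\frac\pi2L\|\mathbf u\|_\infty^2\le\frac\pi2\kappa_\infty\mathbf u^\top\mathbf Q\mathbf u$, so $\kappa^*\le\frac\pi2\kappa_\infty$.

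**Tightness.** Each of the three factors in $\sqrt{d\kappa\kappa^*}$ is needed in Theorem 5.

**Theorem 6 (Lower Bound).** *For every $d\ge2$, $\tau\ge2$ and $q\ge1$, there is a Hessian with $\kappa^*\in[\tau,2\tau]$ and $\kappa\in[q\tau/2,2q\tau]$ for which the following holds. Let $\beta_2=\delta_k=0$ and $\Delta/2\ge\alpha_0\ge\alpha_1\ge\dots>0$. If $\min_{k\le K}f(\mathbf x_k)\le\varepsilon^2/2$ from every $\mathbf x_0$ with $\|\mathbf z_0\|_\infty\le\Delta$, then*

$$K\ge\frac{\sqrt{d\kappa\kappa^*}}{91}\log\frac\Delta{8\varepsilon}.$$

The proof is in Appendix F. With $F=\sqrt L\,\Delta$, the schedule of Theorem 5 is decreasing and has $\alpha_0\le\Delta/10$. Hence the two bounds agree up to an absolute constant when $\varepsilon\le\Delta/(64d\kappa)$. The lower bound does not cover positive $\beta_2$ or other schedules. We also do not know whether Theorem 3(b) is optimal.

### 4.1 Proof Outline of Theorem 5

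For this outline, take $\beta_2=0$ and rescale $f$ so that $\mu=1$. The update direction is $\mathbf s_k=\operatorname{sign}(\mathbf g_k)$. The usual descent inequality is

$$f(\mathbf x_{k+1})\le f(\mathbf x_k)-\alpha\|\mathbf g_k\|_1+\tfrac12\alpha^2L.$$

It guarantees progress while $\|\mathbf z_k\|_{\mathbf Q}\gtrsim\alpha L$, and this leads to the factor $\kappa_\infty=L$.

We instead track $E_k=\mathbf z_k^\top\mathbf Q\mathbf z_{k+1}$. For a constant step-size,

$$E_k-E_{k-1}=-\alpha\,\mathbf g_k^\top(\mathbf s_k+\mathbf s_{k-1}).$$

There is no curvature term. Coordinates whose gradient has just changed sign contribute zero, and all other contributions are non-positive.

A coordinate that changes sign is bounded by its last increment. This bounds the $\mathbf Q^{-1}$-norm of the oscillating part of $\mathbf g_k$ by $\alpha\sqrt{\kappa^*L}$. Thus $E_k$ decreases by order $\alpha\|\mathbf z_k\|_{\mathbf Q}$ until $\|\mathbf z_k\|_{\mathbf Q}\lesssim\alpha\sqrt{\kappa^*L}$. We can therefore shrink $\alpha$ at relative rate $1/\sqrt{\kappa^*L}$. The full proof controls the errors caused by this decay and by the memory.

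## 5 Beyond Quadratics: Diagonally Dominant Curvature

The argument for Theorem 2 does not need a fixed Hessian.

**Assumption 2.** *The function $f$ is $C^2$ with minimizer $\mathbf x_*$. There are $\ell_1,\dots,\ell_d>0$ and $\sigma\in(0,1]$ such that every Hessian $\mathbf A=\nabla^2f(\mathbf x)$ satisfies*

$$A[i,i]\le\ell_i,\qquad A[i,i]-\sum_{j\ne i}|A[i,j]|\ge\sigma\ell_i\qquad\text{for all }i.$$

**Theorem 7 (Adam: Diagonally Dominant Curvature).** *Under Assumption 2, there are a constant step-size $\alpha$ and parameters $\beta_2\in(0,1)$, $\delta_k$, $\phi$ such that, from every generic $\mathbf x_0$ with $\|\mathbf z_0\|_\infty\le\Delta$, we have $f(\mathbf x_K)-f(\mathbf x_*)\le\varepsilon^2/2$ with*

$$K=\Big\lceil\frac8{\sigma^2}\Big\rceil+\bigg\lceil\frac{12}{\sigma^2}\log\frac{15\Delta\sqrt{\sum_i\ell_i}}{\sigma\varepsilon}\bigg\rceil.$$

The proof is in Appendix B.

**Remark 5.** For $f=\sum_if_i(x^{(i)})$ with $m_i\le f_i''\le L_i$, the leading factor is $\max_i(L_i/m_i)^2$, however different the $L_i$ are. The corresponding factor in Theorem 8 of Das et al. is at least $\sqrt{L_{\max}/L_{\min}}$. The hypotheses are incomparable: ours allows coupled coordinates, while theirs does not require strong convexity.

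# Appendix

## A Proof of Theorem 1

Let $\mathbf s=\operatorname{sign}(\mathbf g_0)\in\{\pm1\}^d$. The first step gives $\mathbf z_1=\mathbf z_0-\alpha\mathbf s$. Since $\Delta\le\alpha/20$, the claim holds for $k=1$.

The matrix $\mathbf T$ has unit diagonal, and its off-diagonal absolute row sums are at most $\nu$. Hence

$$|(\mathbf T\mathbf z_0)^{(i)}|\le2\Delta\le\omega\alpha,\qquad(1-\omega)\alpha\le|(\mathbf T\mathbf z_1)^{(i)}|\le(1+\omega)\alpha.\tag{4}$$

Suppose the claim holds at times $1,\dots,k$, where $k<K$. Fix $i$ and put $c=\sqrt{v_k^{(i)}}/(\alpha q_i)$. Then

$$z_{k+1}^{(i)}=z_k^{(i)}-\frac{(\mathbf T\mathbf z_k)^{(i)}}c,\qquad c^2=\frac1{\alpha^2}\sum_{l=0}^k\beta_2^{k-l}\big((\mathbf T\mathbf z_l)^{(i)}\big)^2.$$

Keeping only $l=1$ gives $c\ge(1-\omega)^{3/2}\ge1-1.5\omega$. For an upper bound, use (4) for $l=0,1$ and the induction hypothesis for $l\ge2$:

$$c^2\le\omega^2+(1+\omega)^2+(1.1\cdot1.05)^2\frac{9\omega^2}{1-9\omega^2}\le1+2\omega+16\omega^2\le(1+2\omega)^2.$$

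Since $\nu\le\omega$, it follows that

$$|z_{k+1}^{(i)}|\le\frac{|c-1|+\nu}c\|\mathbf z_k\|_\infty\le\max\Big(3\omega,\frac{2.5\omega}{0.85}\Big)\|\mathbf z_k\|_\infty=3\omega\|\mathbf z_k\|_\infty.$$

This completes the induction.

For diagonal $\mathbf Q$, we have $\omega=2\Delta/\alpha$ and $\beta_2^3=(1-\omega/3)^3\ge1-\omega$. Thus $\|\mathbf z_3\|_\infty\le38\Delta^2/\alpha$, and $2f(\mathbf x_3)\le d\kappa\|\mathbf z_3\|_\infty^2\le\varepsilon^2$. ∎

## B Parameters and Proofs for Theorems 2 and 7

Theorem 2 is the case $\ell_i=q_i$, $\sigma=1-\nu$ of Theorem 7, so we prove the latter. With $K$ as in its statement, choose

$$\alpha=\frac{8\Delta}\sigma,\qquad m=\Big\lceil\frac8{\sigma^2}\Big\rceil\le\frac9{\sigma^2},\qquad\beta_2=2^{-1/K},\qquad\phi=\max_i\ell_i.$$

Set $\delta_k=3m\alpha^2/\Delta$ for $1\le k<m$, and $\delta_k=0$ otherwise.

Define

$$\mathbf T_k=\operatorname{diag}(\ell_i)^{-1}\int_0^1\nabla^2f(\mathbf x_*+t\mathbf z_k)\,dt,$$

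so that $g_k^{(i)}=\ell_i(\mathbf T_k\mathbf z_k)^{(i)}$. The conditions in Assumption 2 are preserved by averaging. Therefore

$$T_k[i,i]\le1,\qquad T_k[i,i]-\sum_{j\ne i}|T_k[i,j]|\ge\sigma,\qquad\sum_j|T_k[i,j]|\le2.\tag{5}$$

**First stage.** Let $\mathbf s=\operatorname{sign}(\mathbf g_0)\in\{\pm1\}^d$, so that $\mathbf z_1=\mathbf z_0-\alpha\mathbf s$. If $1\le k<m$ and $\|\mathbf z_k\|_\infty\le5\alpha/4$, then each coordinate moves by at most

$$\frac{\alpha\cdot\frac52\alpha\ell_i}{\phi\,\delta_k}\le\frac\Delta m.$$

Since $\Delta\le\alpha/8$, induction gives $\|\mathbf z_k+\alpha\mathbf s\|_\infty\le2\Delta$ and $\|\mathbf z_k\|_\infty\le5\alpha/4$ for $1\le k\le m$. By (5), for these $k$,

$$|g_k^{(i)}|/\ell_i\ge\sigma\alpha-4\Delta=\sigma\alpha/2.\tag{6}$$

Also, $|g_k^{(i)}|/\ell_i\le5\alpha/2$ for $0\le k\le m$.

**Second stage.** Put $\rho=1-\sigma^2/12$. We claim that $\|\mathbf z_k\|_\infty\le\frac54\alpha\rho^{k-m}$ for $m\le k\le K$. This holds at $k=m$. Suppose it holds up to some $k<K$, and let $c=\sqrt{v_k^{(i)}}/(\alpha\ell_i)$. By (6) and $\beta_2^K=1/2$, we have $c^2\ge m\sigma^2/8\ge1$. By the induction hypothesis,

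$$c^2\le\frac{25}4\Big(m+\frac1{1-\rho}\Big)\le\frac{25}4\cdot\frac{21}{\sigma^2}\le\frac{144}{\sigma^2}.$$

Now $z_{k+1}^{(i)}=z_k^{(i)}-(\mathbf T_k\mathbf z_k)^{(i)}/c$. Because $c\ge T_k[i,i]$, (5) gives

$$|z_{k+1}^{(i)}|\le(1-\sigma/c)\|\mathbf z_k\|_\infty\le\rho\|\mathbf z_k\|_\infty,$$

which proves the claim.

Finally, Taylor's theorem and the choice of $K$ give

$$f(\mathbf x_K)-f(\mathbf x_*)\le\Big(\sum_i\ell_i\Big)\|\mathbf z_K\|_\infty^2\le\Big(\sum_i\ell_i\Big)\Big(\frac{10\Delta}\sigma\Big)^2\rho^{2(K-m)}\le\frac{\varepsilon^2}2.\qquad∎$$

## C Parameters and Proofs for Theorems 3 and 4

Both theorems follow from a deterministic statement about $\mathbf R=\operatorname{diag}(r_1,\dots,r_d)$.

**Lemma 1.** *Suppose that $a\mathbf R\preceq\mathbf Q\preceq b\mathbf R$ with $0<a\le b$, and that $\|\mathbf z_0\|_{\mathbf Q}\le F$. Put $\chi=b/a$, and use a constant step-size $\alpha$ and any $\beta_2\in[0,1)$.*

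*(a) If $\alpha\ge F\sqrt\chi$ and $\delta_k=\alpha b$, then $f(\mathbf x_k)\le(1-\frac1{2\chi})^kf(\mathbf x_0)$ for all $k$.*

*(b) Let $K=\lceil\frac12\sqrt\chi\log(4F/\varepsilon)\rceil$ and $t_k=\frac{b+a}2+\frac{b-a}2\cos\frac{(2k+1)\pi}{2K}$. If $\alpha^2\ge2K^2\chi^{3K+2}F^3/\varepsilon$ and $\delta_k=\alpha t_k$ for $k<K$, then $f(\mathbf x_K)\le\varepsilon^2/2$.*

*Proof.* The update is $\mathbf z_{k+1}=(\mathbf I-\mathbf P_k^{-1}\mathbf Q)\mathbf z_k$, where $\mathbf P_k$ is diagonal with entries $\alpha^{-1}\sqrt{v_k^{(i)}+r_i^2\delta_k^2}$. We use two elementary bounds:

$$\big(g_l^{(i)}\big)^2\le q_i\|\mathbf z_l\|_{\mathbf Q}^2,\qquad1\le q_i\le br_i.\tag{7}$$

The first is the Cauchy–Schwarz inequality in the $\mathbf Q$ inner product.

(a) We have $\mathbf P_k\succeq b\mathbf R\succeq\mathbf Q$. If the claim holds up to time $k$, then (7) gives

$$v_k^{(i)}/\alpha^2\le2\chi q_iF^2/\alpha^2\le2q_i\le2b^2r_i^2.$$

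Thus $\mathbf P_k\preceq2b\mathbf R\preceq2\chi\mathbf Q$, and

$$f(\mathbf x_{k+1})\le f(\mathbf x_k)-\tfrac12\mathbf g_k^\top\mathbf P_k^{-1}\mathbf g_k\le\Big(1-\frac1{2\chi}\Big)f(\mathbf x_k).$$

(b) Operator norms in this part are induced by $\|\cdot\|_{\mathbf Q}$. Put $\mathbf A_k=\mathbf I-\mathbf P_k^{-1}\mathbf Q$ and $\mathbf A_k'=\mathbf I-(t_k\mathbf R)^{-1}\mathbf Q$. Since $\mathbf P_k\succeq t_k\mathbf R\succeq\mathbf Q/\chi$, both have norm at most $\chi$. Hence $\|\mathbf z_k\|_{\mathbf Q}\le\chi^kF$, and (7) gives, for $k<K$,

$$\frac{v_k^{(i)}}{\alpha^2t_k^2r_i^2}\le\eta:=\frac{K\chi^{2K+2}F^2}{\alpha^2}.$$

It follows that $0\preceq(t_k\mathbf R)^{-1}-\mathbf P_k^{-1}\preceq\eta\chi\mathbf Q^{-1}$, so $\|\mathbf A_k-\mathbf A_k'\|\le\eta\chi$. Telescoping the products gives

$$\|\mathbf A_{K-1}\cdots\mathbf A_0-\mathbf A_{K-1}'\cdots\mathbf A_0'\|\le K\eta\chi^K\le\frac\varepsilon{2F}.$$

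The operator $\mathbf R^{-1}\mathbf Q$ is self-adjoint in the $\mathbf Q$ inner product, with spectrum in $[a,b]$. The classical Chebyshev estimate therefore gives

$$\|\mathbf A_{K-1}'\cdots\mathbf A_0'\|\le\max_{\lambda\in[a,b]}\prod_{k<K}\Big|1-\frac\lambda{t_k}\Big|\le2\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^K\le2e^{-2K/\sqrt\chi}\le\frac\varepsilon{2F}.$$

Thus $\|\mathbf z_K\|_{\mathbf Q}\le\varepsilon$. ∎

In both theorems, the value $\chi=\kappa$ is always available. Indeed, $\phi=F\sqrt\kappa\ge\|\mathbf g_0\|_2$ gives $\mathbf R=\phi\mathbf I$, and we may take $a=1/\phi$ and $b=\kappa/\phi$. It remains to obtain the other term in each minimum.

**Proof of Theorem 3.** Assumption 1 gives $\|\mathbf T\mathbf z_0\|_\infty\le3B$. Therefore

$$\|\mathbf z_0\|_{\mathbf Q}^2=(\mathbf T\mathbf z_0)^\top(\mathbf D^{-1}\mathbf Q\mathbf D^{-1})^{-1}(\mathbf T\mathbf z_0)\le9dB^2/\rho_1^2=F^2.$$

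Take $\phi=2\widetilde pB/d$. With probability at least $p$, we have $\phi q_i\le|g_0^{(i)}|\le3Bq_i$ for every $i$. On this event $r_i=|g_0^{(i)}|$, and $\mu_1\mathbf D\preceq\mathbf Q\preceq\mu_2\mathbf D$ implies

$$\frac{\mu_1}{3B}\mathbf R\preceq\mathbf Q\preceq\frac{\mu_2d}{2\widetilde pB}\mathbf R.$$

Apply Lemma 1 with these deterministic values of $a$ and $b$. ∎

**Proof of Theorem 4.** We have $\|\mathbf z_0\|_{\mathbf Q}\le2B\sqrt{d\kappa}=F$. Put $\xi=1-p$, $M=3d/\xi$ and $\phi=0$.

For the upper bound on $\mathbf Q$, let $Y_i=Bq_i/|g_0^{(i)}|$. Conditionally on the other coordinates of $\mathbf x_0$, the variable $g_0^{(i)}$ is uniform on an interval of length $2Bq_i$. Hence $\mathbb P(Y_i>y)\le1/y$ and $\mathbb E\min(Y_i,M)\le1+\log M$. By a union bound, all $Y_i\le M$ except with probability at most $\xi/3$. By Markov's inequality, $\sum_i\min(Y_i,M)\le M(1+\log M)$ except with probability at most $\xi/3$. When both hold,

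$$\lambda_{\max}(\mathbf R^{-1}\mathbf Q)\le\operatorname{tr}(\mathbf R^{-1}\mathbf Q)=\frac1B\sum_iY_i\le b:=\frac{M(1+\log M)}B.$$

For the lower bound, let $\mathbf Q_i$ be the $i$th row of $\mathbf Q$, so that $\|\mathbf Q_i\|_2^2\le\kappa q_i$. Put $t=\sqrt{2\log(6d/\xi)}$. By Hoeffding's inequality, $|\mathbf Q_i\mathbf x_0|\le tB\|\mathbf Q_i\|_2$ for all $i$, except with probability at most $\xi/3$. Since $\|\mathbf x_*\|_2\le B$, we then have $r_i\le(1+t)B\sqrt{\kappa q_i}$. For every $\mathbf u$,

$$\mathbf u^\top\mathbf R\mathbf u\le(1+t)B\sqrt\kappa\,\|\mathbf u\|_{\mathbf D}\|\mathbf u\|_2\le(1+t)B\sqrt{\kappa\kappa^*}\,\mathbf u^\top\mathbf Q\mathbf u.$$

Thus Lemma 1 applies with probability at least $p$, with $1/a=(1+t)B\sqrt{\kappa\kappa^*}$ and

$$b/a=M(1+\log M)(1+t)\sqrt{\kappa\kappa^*}.\qquad∎$$

## D Proof of Proposition 1

Take $\mathbf x_*=0$ and

$$\mathbf Q=\frac12\begin{pmatrix}\overline\kappa+1&\overline\kappa-1\\\overline\kappa-1&\overline\kappa+1\end{pmatrix}\oplus\kappa\,\mathbf I_{d-2}.$$

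Its condition number is $\kappa$, and its Jacobi-preconditioned condition number is $\overline\kappa$. Let $\mathbf T\mathbf x_0=tB(1,-1,3/d,\dots,3/d)$, with $t$ uniform on $[1,2]$. All coordinates have absolute value in $(2B/d,2B]$, so Assumption 1 holds.

By symmetry, $g_k^{(2)}=-g_k^{(1)}$ for all $k$. Coordinates $1$ and $3$ therefore follow scalar recursions

$$g_{k+1}=\Big(1-\frac{\alpha\lambda}{\sqrt{v_k+r^2\delta^2}}\Big)g_k,$$

with $(\lambda,g_0)=(1,\,tB(1+\overline\kappa)/2)$ and $(\kappa,\,3tB\kappa/d)$, respectively.

Almost surely, neither recursion reaches zero. To see this, fix either formula $r=\phi$ or $r=g_0$. Then $v_k+r^2\delta^2$ is a real-analytic function of $g_0\in(0,\infty)$. It is at least $\beta_2^kg_0^2$, so it is not constant, and it equals $\alpha^2\lambda^2$ at only countably many points.

If $f(\mathbf x_k)\not\to0$, the conclusion is immediate. Otherwise $v_k\to0$ in both recursions. This forces $\delta>0$, and $g_{k+1}/g_k\to1-\alpha\lambda/(r\delta)$. Convergence of coordinate $3$ requires $\alpha\kappa/(r_3\delta)\le2$. Hence

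$$\frac\alpha{r_1\delta}\le\frac{2r_3}{\kappa r_1}\le\frac2\kappa\max\Big(\frac{6\kappa}{d\overline\kappa},1\Big)\le\frac{12}{\min(d\overline\kappa,\kappa)}.$$

Since $f(\mathbf x_k)\ge(g_k^{(1)})^2$, we obtain

$$\limsup_kf(\mathbf x_k)^{1/k}\ge\Big(1-\frac\alpha{r_1\delta}\Big)^2\ge1-\frac{24}{\min(d\overline\kappa,\kappa)}.\qquad∎$$

## E Proofs of Theorem 5 and Corollary 1

**Lemma 2.** *(i) If $\|\mathbf u\|_\infty\le1$, then $\|\mathbf u\|_{\mathbf Q}\le\sqrt L$ and $\|\mathbf Q\mathbf u\|_1\le L$.*

*(ii) For every $\mathbf g$, we have $\|\mathbf g\|_1\ge\sqrt\mu\,\|\mathbf g\|_{\mathbf Q^{-1}}$.*

*(iii) If $|\mathbf h|\le|\mathbf g|$, then $\|\mathbf h\|_{\mathbf Q^{-1}}\le\sqrt{\kappa^*}\,\|\mathbf g\|_{\mathbf Q^{-1}}$.*

*Proof.* Part (i) follows from the definition of $L$ and Cauchy–Schwarz, since $\|\mathbf Q\mathbf u\|_1=\max_{\|\mathbf s\|_\infty\le1}\mathbf s^\top\mathbf Q\mathbf u$. Part (ii) is dual to $\|\mathbf z\|_{\mathbf Q}\ge\sqrt\mu\|\mathbf z\|_\infty$. For (iii), take a diagonal $\mathbf H$ with $\mathbf Q\preceq\mathbf H\preceq\kappa^*\mathbf Q$. Then

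$$\|\mathbf h\|_{\mathbf Q^{-1}}^2\le\kappa^*\|\mathbf h\|_{\mathbf H^{-1}}^2\le\kappa^*\|\mathbf g\|_{\mathbf H^{-1}}^2\le\kappa^*\|\mathbf g\|_{\mathbf Q^{-1}}^2.\qquad∎$$

**Proof of Theorem 5.** Because $\delta_k=0$, replacing $(\mathbf Q,F)$ by $(\mathbf Q/\mu,F/\sqrt\mu)$ does not change the iterates. In this proof we therefore normalize $\mu=1$. With $b=\sqrt{\beta_2}$, the hypotheses give

$$L\le\kappa^*L\le N^2,\qquad bL\le N,\qquad b\le\tfrac14,\qquad\gamma\ge0.99.$$

Write $\mathbf z_{k+1}=\mathbf z_k-\alpha_k\mathbf u_k$. The vector $\mathbf u_k$ has the signs of $\mathbf g_k$, and $\|\mathbf u_k\|_\infty\le1$. Put $y_k=\|\mathbf z_k\|_{\mathbf Q}$ and

$$E_k=\mathbf z_k^\top\mathbf Q\mathbf z_{k+1}=y_k^2-\alpha_k\mathbf g_k^\top\mathbf u_k.$$

Since $0\le\mathbf g_k^\top\mathbf u_k\le y_k\sqrt L$, we have

$$y_k(y_k-N\alpha_k)\le E_k\le y_k^2.\tag{8}$$

We prove by induction that

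$$E_k\le100N^2\alpha_k^2.\tag{9}$$

Together with (8), this gives $y_k\le11N\alpha_k=1.1F\gamma^k$, which is the theorem.

If $y_k\le10N\alpha_k$, then (9) follows from (8). This includes $k=0$. So let $k\ge1$ and $y_k>10N\alpha_k$, and assume (9) at time $k-1$. By the symmetry of $\mathbf Q$,

$$E_k-E_{k-1}=\mathbf g_k^\top(\mathbf z_{k+1}-\mathbf z_{k-1})=-\alpha_k\mathbf g_k^\top\mathbf u_k-\alpha_{k-1}\mathbf g_k^\top\mathbf u_{k-1}.\tag{10}$$

**Oscillating coordinates.** Write $\mathbf g_k=\mathbf h+\mathbf h'$, where $\mathbf h$ keeps the coordinates with $g_k^{(i)}g_{k-1}^{(i)}<0$ and $\mathbf h'$ keeps the others. Then

$$|\mathbf h|\le|\mathbf g_k-\mathbf g_{k-1}|=\alpha_{k-1}|\mathbf Q\mathbf u_{k-1}|.$$

Lemma 2(i) and (iii) give $\|\mathbf h\|_1\le L\alpha_{k-1}$ and $\|\mathbf h\|_{\mathbf Q^{-1}}\le N\alpha_{k-1}$. By Lemma 2(ii),

$$\|\mathbf h'\|_1\ge y_k-N\alpha_{k-1}\ge8.98\,N\alpha_k.\tag{11}$$

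Only the coordinates kept by $\mathbf h$ can contribute negatively to $\mathbf g_k^\top\mathbf u_{k-1}$. Hence

$$\mathbf g_k^\top\mathbf u_{k-1}\ge-\|\mathbf h\|_1.\tag{12}$$

**The effect of memory.** Let $\mathbf w=\sqrt{\beta_2\mathbf v_{k-1}}$. The scalar inequality $g^2/\sqrt{g^2+w^2}\ge|g|-w$ gives

$$\mathbf g_k^\top\mathbf u_k\ge\|\mathbf h\|_1+\|\mathbf h'\|_1-\|\mathbf w\|_1.\tag{13}$$

We have $\mathbf w\le\sum_{j=1}^kb^j|\mathbf g_{k-j}|$. By Lemma 2(i),

$$\|\mathbf g_{k-j}\|_1\le\|\mathbf g_k\|_1+jL\alpha_{k-j}\le\|\mathbf h'\|_1+(j+1)L\alpha_k\gamma^{-j}.$$

For $x=b/\gamma\le0.26$, we have $\sum_{j\ge1}(j+1)x^j=x(2-x)/(1-x)^2\le3.3b$. Also $\sum_{j\ge1}b^j\le1/3$. Using $bL\le N$, we obtain

$$\|\mathbf w\|_1\le\tfrac13\|\mathbf h'\|_1+3.3N\alpha_k.\tag{14}$$

**Closing the induction.** The part of the oscillation that does not cancel satisfies

$$(\alpha_{k-1}-\alpha_k)\|\mathbf h\|_1\le(1-\gamma)L\alpha_{k-1}^2\le0.02N\alpha_k^2.$$

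Substituting (11)–(14) into (10) therefore gives

$$E_k-E_{k-1}\le-\tfrac23\alpha_k\|\mathbf h'\|_1+3.32N\alpha_k^2\le-2.5N\alpha_k^2.$$

Meanwhile, the right side of (9) decreases by only

$$100N^2(\alpha_{k-1}^2-\alpha_k^2)\le2N\alpha_k^2/\gamma^2\le2.05N\alpha_k^2.$$

Hence (9) holds at time $k$. ∎

**Proof of Corollary 1.** Put $m=\lceil\log(16\kappa_\infty)/(1-\beta_2)\rceil$, so that $\beta_2^m\le1/(16\kappa_\infty)$. Let $\widetilde\alpha_j$ be the schedule of Theorem 5 for memory parameter $\beta_2^m$ and $N=\sqrt{\kappa^*\kappa_\infty}$. Let $c=(1-\beta_2^m)/(1-\beta_2)$. Set $\alpha_{jm+m-1}=\sqrt c\,\widetilde\alpha_j$, and set all other step-sizes to zero. The iterate is constant on each block of $m$ indices, so

$$v_{jm+m-1}^{(i)}=c\sum_{l=0}^j\beta_2^{m(j-l)}\big(g_{lm}^{(i)}\big)^2.$$

Thus $(\mathbf x_{jm})_j$ follows (2) with memory parameter $\beta_2^m$ and step-sizes $\widetilde\alpha_j$. Apply Theorem 5. ∎

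## F Proof of Theorem 6

**The Hessian.** Put $n=d-1$, $c=1-1/\tau\in[1/2,1)$, $M=\sqrt{nq}$ and $N=M\tau$. Let $\mathbf Q=\mathbf Q_0/\lambda_{\min}(\mathbf Q_0)$, where

$$\mathbf Q_0=\begin{pmatrix}1&c\sqrt{q/n}\;\mathbf 1^\top\\c\sqrt{q/n}\;\mathbf 1&q\,\mathbf I_n\end{pmatrix}.$$

After Jacobi preconditioning, its extreme eigenvalues are $1\pm c$. Hence $\kappa^*\le\overline\kappa\le2\tau$ and $\kappa\le2q\tau$. The relation $\mathbf D\preceq\kappa^*\mathbf Q$ gives $\kappa^*\ge\tau$. Also,

$$\kappa\ge q\cdot\mathbf Q_0^{-1}[1,1]=\frac q{1-c^2}\ge\frac{q\tau}2.$$

The upper bounds and $d\le2n$ give $d\kappa\kappa^*\le8N^2$.

**Points where all gradient signs agree.** Fix $s\in(0,\Delta/2]$ and consider $\mathbf z=(w+s,w,\dots,w)$. Put $\xi=w+cs/(M+c)$. The last $n$ coordinates of $\mathbf Q\mathbf z$ are positive multiples of $\xi$. The first is a positive multiple of

$$w+\frac s{1+cM}=\xi+\frac{M(1-c^2)}{(1+cM)(M+c)}\,s.$$

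The coefficient of $s$ on the right is positive and at most $(1-c^2)/(cM)\le3/N$. Put $h=4s/N$. Whenever $|\xi|\ge h$, all gradient coordinates have the sign of $\xi$. A step then leaves $s$ unchanged and replaces $\xi$ by $\xi-\alpha_k\operatorname{sign}(\xi)$.

**An initialization that wastes the large steps.** Let $J$ be the number of indices $k<K$ with $\alpha_k\ge2h$. By monotonicity, these are $0,\dots,J-1$. If $J=0$, start at $\xi=0$. Otherwise define

$$t_J=h,\qquad t_k=\alpha_k-t_{k+1}\quad(k<J).$$

Backward induction and monotonicity give $t_k\in[h,\alpha_k-h]$ for $k<J$. Start at $\xi=t_0$. Then $\xi_k=(-1)^kt_k$ for $k\le J$, and $z_k^{(1)}-z_k^{(2)}=s$ at all these times. In both cases, $\|\mathbf z_0\|_\infty\le\alpha_0+s\le\Delta$.

Each later step changes $z^{(1)}-z^{(2)}$ by at most $2\alpha_k$. At a point with $f\le\varepsilon^2/2$, this difference is at most $2\varepsilon$. The hypothesis of the theorem therefore implies

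$$\sum_{k<K:\ \alpha_k<8s/N}\alpha_k\ \ge\ \frac{s-2\varepsilon}2\ \ge\ \frac s4\qquad\text{for every }s\in[4\varepsilon,\Delta/2].$$

**Summing over scales.** Divide by $s^2$ and integrate over this interval:

$$\frac14\log\frac\Delta{8\varepsilon}\le\sum_{k<K}\alpha_k\int_{N\alpha_k/8}^\infty\frac{ds}{s^2}=\frac{8K}N.$$

Since $N\ge\sqrt{d\kappa\kappa^*/8}$ and $32\sqrt8<91$, the theorem follows. ∎
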